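# The Price of Consistency in Nested, Bounded, and Polyhedral Convex Chasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex body and function chasing with black-box advice, a player wants to pay at most $1+\epsilon$ times the cost of the advice (*consistency*) while keeping a bounded competitive ratio (*robustness*). Christianson, Handina, and Wierman achieved this, with robustness proportional to $1/\epsilon$, on nested instances in a ball and on instances of bounded diameter. We determine how far these guarantees can be improved.

Our main result concerns nested bodies in the Euclidean unit ball of dimension $d\ge2$. The optimal worst-case movement of a $(1+\epsilon)$-consistent algorithm is
$$\Theta\left(\sqrt d+\frac{\ln(1/\epsilon)}{1+\frac1d\ln\ln(1/\epsilon)}\right).$$
In every norm of fixed dimension $d\ge 2$, it is of order $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. For general instances of diameter $D$, the optimal ratio against a robust baseline is $(2+o(1))D\ln(1/\epsilon)$. For $\alpha$-polyhedral costs with no diameter bound, the optimal robustness over all norms is $\Theta_\alpha(\epsilon^{-\kappa})$, where $\kappa^\kappa/(\kappa+1)^{\kappa+1}=\alpha/2$.

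## 1 Introduction

In convex function chasing (CFC), a player starts at a point $x_0$ of a normed space. In round $t$ it sees a convex function $f_t\ge0$, picks a point $x_t$, and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. In convex body chasing (CBC), it must instead pick $x_t$ in a closed convex set $K_t$, and it pays only for movement. Both problems go back to Friedman and Linial (1993).

Christianson, Handina, and Wierman (2022), henceforth CHW, gave the player untrusted advice. They obtained $(1+\epsilon)$-consistency in two settings. Their algorithm NestedSwitch handles nested bodies in a ball of radius $r$. Their algorithm BdInterp handles instances in which the advice stays within distance $D$ of a competitive algorithm. In both cases the robustness grows like $1/\epsilon$. For $\alpha$-polyhedral costs, they asked whether their bounds can be made tight and whether $D$ can be removed.

This leads to the question we study: *what does $(1+\epsilon)$-consistency have to cost in these settings?*

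### 1.1 Contributions

We prove matching upper and lower bounds in three settings. Write
$$L=\ln(1/\epsilon),\qquad \Lambda_d=\frac{L}{1+(\ln L)/d}.$$

| Setting | Best earlier bound known to us | Optimal bound |
|---|---|---|
| $D$-bounded, ratio to a baseline of cost $\ge1$ | $O(D/\epsilon)$ | $(2+o(1))DL$ |
| Nested, Euclidean, radius $r$, optimum $\ge1$ | $O(r\sqrt d/\epsilon)$ | $\Theta(\sqrt d+r\Lambda_d)$ |
| $\alpha$-polyhedral, all norms, unbounded | $2^{O(1/\epsilon)}/\alpha$ | $\Theta_\alpha(\epsilon^{-\kappa(\alpha)})$ |

*Table 1: Guarantees under $(1+\epsilon)$-consistency. The first row assumes $1\le D\le\epsilon^{-o(1)}$. The second assumes $d\ge2$ and $2\le r\le\epsilon^{-1/4}$.*

As a warmup, we show that the dependence of BdInterp on $\epsilon$ can be improved exponentially, and we find the optimal leading constant (Theorems 2 and 3).

Our main results show that even this logarithm is too large for nested bodies. The algorithm Anchor replaces $L$ by $\Lambda_d$ in every norm (Theorem 4). A lower bound matches it in Euclidean spaces of every dimension $d\ge2$. It also matches it in every norm when $d\ge 2$ is fixed or is at least a constant times $\ln L$ (Theorem 5). So in every norm, nesting stops helping at dimension about $\ln\ln(1/\epsilon)$.

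Finally, we find the exact exponent for polyhedral costs (Theorem 7). Over general norms, the diameter assumption can be removed while keeping robustness $O_\alpha(1/\epsilon)$ if and only if $\alpha\ge1/2$.

### 1.2 Related work

**Chasing without advice.** Sellke (2020) gave a $d$-competitive algorithm for CBC in every $d$-dimensional normed space. For nested Euclidean instances, Chen, Liang, and Wang (2026) obtained the optimal ratio $O(\sqrt d)$, improving on Bubeck et al. (2020). We use both algorithms as subroutines. The earlier nested bound in Table 1 comes from substituting the second into NestedSwitch, for which CHW state $O(rd/\epsilon)$. For $\alpha$-polyhedral costs, following the minimizers is $\max\{1,2/\alpha\}$-competitive (Zhang et al., 2021).

**Chasing with advice.** Christianson, Shen, and Wierman (2023) combine any two algorithms for a metrical task system with ratios $1+\epsilon$ and $2^{O(1/\epsilon)}$. They obtain polynomial trade-offs when the diameter is bounded. Ali (2026) sharpens the general bound to $e^{(2+o(1))/\epsilon}$. Rutten et al. (2023) prove exponential trade-offs for deterministic algorithms with nonconvex polyhedral costs.

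Other combiners for bounded spaces lose an additive term against the advice (Blum and Burch, 2000; Antoniadis et al., 2020; Zhang et al., 2026). Consistency is sometimes required only when the advice is optimal, which is a weaker condition (see Chen, Liang, Wang, and Xin, 2026). We follow CHW and require it for all advice.

**Borrowed techniques.** Our warmup algorithm is a version of the two-state strategy for unfair task systems (Bartal et al., 1997; Seiden, 1999), tuned so that no additive term appears against the advice. That strategy was recently applied to caching with predictions in arXiv:2612.49603. The warmup lower bound adapts the argument for randomized ski rental (Karlin et al., 1994). Spending a consistency budget on a gradual move toward the baseline is the idea behind BdInterp and the algorithm of Christianson, Shen, and Wierman. To our knowledge, the local anchors and lower-bound paths of Section 4, and the exponent of Section 5, are new.

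### 1.3 Notation

We write $B(x,r)$ for a closed ball of the norm $\|\cdot\|$, and $|\cdot|$ for a Euclidean norm. We set $z^+=\max\{z,0\}$. Unless stated otherwise, $0<\epsilon\le1/3$. Implied constants are absolute unless they carry a subscript.

## 2 Preliminaries

Before choosing $x_t$, the player sees the decision $a_t$ of the advice Adv and the decision $s_t$ of a baseline Rob. All three start at $x_0$, and in CBC all three are feasible. Their costs in round $t$ are $c_t$ for the player, $b_t$ for Adv, and $g_t$ for Rob. Total costs are $C_{\rm Alg}$, $C_{\rm Adv}$ and $C_{\rm Rob}$, and the offline optimum is $C_{\rm Opt}$.

An algorithm is **$(1+\epsilon)$-consistent** if $C_{\rm Alg}\le(1+\epsilon)C_{\rm Adv}$ for every instance and all advice. It is **$R$-robust** if always $C_{\rm Alg}\le R\,C_{\rm Opt}$. Replacing random decisions by their expectations does not increase the expected cost. Our lower bounds therefore also hold for randomized algorithms.

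### 2.1 Subclasses

- A CBC instance is **nested of radius $r$** if $B(x_0,r)\supseteq K_1\supseteq K_2\supseteq\cdots$. CHW allow any ball containing $x_0$, which changes $r$ by at most a factor of two.
- Adv and Rob are **$D$-bounded** if $\Delta_t:=\|a_t-s_t\|\le D$ for all $t$.
- A function $f$ with minimizer $v$ is **$\alpha$-polyhedral** if $f(x)\ge f(v)+\alpha\|x-v\|$ for all $x$. We take $0<\alpha<2$, since otherwise following the minimizers is optimal.

### 2.2 Slack and interpolation

The **slack** of an algorithm is what would remain of its budget if it returned to the advice:
$$W_t=(1+\epsilon)\sum_{i\le t}b_i-\sum_{i\le t}c_i-\|x_t-a_t\|.$$

**Lemma 1.** *A $(1+\epsilon)$-consistent algorithm has $W_t\ge0$ for all $t\ge1$.*

*Proof.* End the instance with one more round in which the advice stays at $a_t$. Request $\{a_t\}$ in CBC, or $2\|\cdot-a_t\|$ in CFC. This preserves nesting and polyhedrality. In this round the advice pays nothing, and the algorithm pays at least $\|x_t-a_t\|$. ∎

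Suppose the player chooses $x_t=(1-\lambda_t)a_t+\lambda_ts_t$ with $\lambda_t\in[0,1]$. Routing its move through $(1-\lambda_t)a_{t-1}+\lambda_ts_{t-1}$ and using convexity gives
$$c_t\le|\lambda_t-\lambda_{t-1}|\,\Delta_{t-1}+(1-\lambda_t)b_t+\lambda_tg_t.\tag{1}$$

## 3 Warmup: Bounded Instances Cost a Logarithm

BdInterp moves toward Rob at a rate proportional to $\epsilon$. However, a player with weight $\lambda$ on a cheap baseline already saves a $\lambda$ fraction of the advice's cost. Spending these savings as well makes $\lambda$ grow exponentially. Algorithm 1 does this, using the rate
$$u(\lambda)=\rho\epsilon+(\rho-1-\epsilon)\lambda .$$

> **Algorithm 1: Compound$(\epsilon,\rho,\lambda_0)$.** In round $t$:
>
> 1. If $b_t\ge g_t$, let $\lambda_t$ be the largest $\lambda\in[\lambda_{t-1},1]$ with $2\rho D\int_{\lambda_{t-1}}^{\lambda}\frac{d\xi}{u(\xi)}\le b_t-g_t$.
> 2. Otherwise, let $\lambda_t$ be the smallest $\lambda\in[0,\lambda_{t-1}]$ with $2(1+\epsilon)D\int_{\lambda}^{\lambda_{t-1}}\frac{d\xi}{u(\xi)}\le g_t-b_t$.
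> 3. Play $(1-\lambda_t)a_t+\lambda_ts_t$.

**Theorem 2.** *Let Adv and Rob be $D$-bounded in any normed space, and let $\rho>1+\epsilon$. Then Compound$(\epsilon,\rho,0)$ is $(1+\epsilon)$-consistent and*
$$C_{\rm Alg}\le\rho\,C_{\rm Rob}+D\left(1+\frac{2\rho}{\rho-1-\epsilon}\ln\frac2\epsilon\right).$$

**Theorem 3.** *Let $1\le D<1/(9\epsilon)$. Every $(1+\epsilon)$-consistent algorithm for CFC on the line pays at least $2D\ln\frac1{9\epsilon D}$ on some $D$-bounded instance with $C_{\rm Opt}=C_{\rm Rob}=1$.*

Both proofs are in Appendix A. Under CHW's normalization $C_{\rm Rob}\ge1$, the choice $\rho=\sqrt L$ gives the first row of Table 1.

CHW argue that BdInterp is nearly optimal for Euclidean polyhedral costs with $\epsilon=\alpha$ and $D=O(1)$. They compare its robustness $O(\alpha^{-3/2})$ with an $\Omega(1/\alpha)$ lower bound of Rutten et al. With the same assumptions and the same $O(\alpha^{-1/2})$-competitive baseline, Theorem 2 gives $O(\alpha^{-1/2}\ln(1/\alpha))$. That lower bound therefore does not apply to this restricted class.

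## 4 Beyond the Logarithm: Nested Bodies

### 4.1 Anchor: hedging toward nearby points

Shifting weight $\mu$ from the advice to a point at distance $\eta$ uses only $O(\mu\eta)$ slack. If that point stays feasible while the advice travels a few diameters, the player saves about $\mu$. Its slack is then multiplied by about $1/\eta$.

The adversary can respond by cutting away the neighborhood of the point. In a nested instance it can do so only once per neighborhood. Algorithm 2 exploits this. We state it for $r=1$.

> **Algorithm 2: Anchor$(\epsilon,k)$**, where $k\ge2$ and $\eta=1/(10k)$.
>
> 1. Cover $B(x_0,1)$ by at most $(30k)^d$ closed balls of radius $\eta$, called *cells*. In each cell $Q$, simulate Sellke's algorithm from the center on the sets $K_t\cap Q$, for as long as they are nonempty. Its position $y_t^Q$ is the *anchor* of $Q$.
> 2. Play $a_t$ until the advice has paid at least $1$. Set $w\leftarrow\epsilon$.
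> 3. While $w<1$, run a *phase*. Let $\tau$ be the last round played, pick a cell $Q\ni a_\tau$, and set $\mu=\min\{1,kw\}$. In each round $t>\tau$, apply the first rule that fits:
>    - *Success.* If $b_{\tau+1}+\dots+b_t\ge4$, play $a_t$, set $w\leftarrow\mu$, and end the phase.
>    - *Failure.* If $K_t\cap Q=\emptyset$, or the anchor has traveled more than $\eta$ since round $\tau$, play $a_t$, set $w\leftarrow w/2$, and end the phase.
>    - Otherwise, play $(1-\mu)a_t+\mu y_t^Q$.
> 4. Run Compound$(0,3,1/6)$ with $D=2$ on the remaining rounds.

**Theorem 4.** *Consider nested instances of radius $r$ in any $d$-dimensional normed space. For every Rob there is a $(1+\epsilon)$-consistent algorithm with*
$$C_{\rm Alg}\le3\,C_{\rm Rob}+O(r\Lambda_d).$$

The algorithm is Anchor with $k=L^{1/(4d)}$ if this is at least $60$, and Compound otherwise. It never uses more than $\sqrt L$ cells. The proof is in Appendix B.

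### 4.2 A matching lower bound

**Theorem 5.** *There are absolute constants $\epsilon_0,C_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $d\ge2$. In a $d$-dimensional normed space, every $(1+\epsilon)$-consistent algorithm has a nested instance of radius $1$ on which it pays*

1. *$\Omega(L/\ln L)$, for every norm;*
2. *$\Omega(\Lambda_d)$, for the Euclidean norm;*
3. *$\Omega(L)$, for every norm, provided $d\ge C_0\ln L$.*

In these instances $C_{\rm Opt}\le1$. The advice follows a long polygonal path, and each request is the convex hull of the vertices that remain. If each step meets that hull at an angle of at least $\theta$, the player's distance from the advice can grow only by a factor $O(\theta^{-2})$ per step. In dimension $d$ we fit $n$ long steps with $\theta=\Omega(n^{-O(1/d)})$. Appendix C gives the details and proves the following consequence.

**Corollary 6.** *Let $d\ge2$, let $\epsilon\le\epsilon_0$, and let $2\le r\le\epsilon^{-1/4}$. On nested Euclidean instances of radius $r$ with $C_{\rm Opt}\ge1$, the optimal robustness of a $(1+\epsilon)$-consistent algorithm is $\Theta(\sqrt d+r\Lambda_d)$.*

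The cost of being online and the cost of being consistent thus add, whereas in the guarantee of NestedSwitch they multiply.

## 5 Removing the Diameter Bound: Polyhedral Costs

Let $\kappa=\kappa(\alpha)>0$ be the unique solution of
$$\max_{0\le y\le1}y(1-y)^\kappa=\frac{\kappa^\kappa}{(\kappa+1)^{\kappa+1}}=\frac\alpha2.\tag{2}$$
It decreases with $\alpha$, equals $1$ at $\alpha=1/2$, and is asymptotic to $2/(e\alpha)$ as $\alpha\to0$.

Advice that runs away from the minimizers pays hitting costs, and the player can convert its share of the savings into weight. Algorithm 3 does so. Here Rob plays the minimizer $s_t$ of $f_t$, and all costs are computed after subtracting $f_t(s_t)$ from $f_t$.

> **Algorithm 3: PolyCompound$(\epsilon)$.** Set $\lambda_0=0$ and write $u_t=\lambda_t+\epsilon/2$. In round $t$:
>
> 1. Compute $G_t=b_t-g_t-(\Delta_t-\Delta_{t-1})$.
> 2. If $G_t\le0$, set $\lambda_t=0$. We call this a *reset*.
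> 3. Otherwise, set $y_t=\min\{1,G_t/(2\Delta_{t-1})\}$ and $u_t=\min\{1+\epsilon/2,\ u_{t-1}/(1-y_t)\}$. Division by zero gives $+\infty$.
> 4. Play $(1-\lambda_t)a_t+\lambda_ts_t$.

**Theorem 7.** *Let $0<\alpha<2$, and consider convex $\alpha$-polyhedral costs.*

1. *In every normed space, PolyCompound is $(1+\epsilon)$-consistent and has robustness at most*
$$\frac2\alpha+\frac4{\alpha^2}\Big(3+\frac2\kappa\Big)\Big(1+\frac2\epsilon\Big)^\kappa.$$
2. *In $\ell_1$ of dimension $O_\alpha(L)$, every $(1+\epsilon)$-consistent algorithm has robustness at least $\frac1{2e}\big(1+\frac{\alpha}{2\beta\epsilon}\big)^\kappa$. Here $\beta$ depends only on $\alpha$, and $\beta\le2$ when $\alpha\le1/2$.*

The proof is in Appendix D. At CHW's choice $\epsilon=\alpha$, the lower bound is $2^{\Omega(1/\alpha)}$. The factor $D$ therefore cannot be dropped from their bound $O(D/(\alpha\epsilon))$ for general norms.

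## 6 Conclusion

The cost of $(1+\epsilon)$-consistency is logarithmic on bounded instances, sublogarithmic on nested instances of low dimension, and an explicit power of $1/\epsilon$ on unbounded polyhedral instances. We have not shown that $\Lambda_d$ is tight for every norm when $1\ll d<C_0\ln L$. Nor have we determined the polyhedral exponent for particular norms other than $\ell_1$, such as the Euclidean norm, where it may be smaller than $\kappa(\alpha)$.

## Appendix A. Bounded instances

### A.1 Proof of Theorem 2

We prove a more general statement, which is also used in Appendix B. Define
$$\varphi(\xi)=1+\frac{2(1+\epsilon)\xi}{u(\xi)},\qquad\chi(\xi)=1+\frac{2\rho(1-\xi)}{u(\xi)}.$$
The definition of $u$ gives $\varphi+\chi=2\rho(1+\epsilon)/u$. Our potentials are $\Phi_t=D\int_0^{\lambda_t}\varphi$ and $\Psi_t=D\int_{\lambda_t}^1\chi$.

**Lemma 8.** *Let $\epsilon\ge0$, $\rho>1+\epsilon$ and $u(\lambda_0)>0$. Allow $a_0\ne s_0$, and suppose that $x_0=(1-\lambda_0)a_0+\lambda_0s_0$ and $\Delta_t\le D$ for all $t\ge0$. Then Compound satisfies*
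$$C_{\rm Alg}\le(1+\epsilon)C_{\rm Adv}+\Phi_0\qquad\text{and}\qquad C_{\rm Alg}\le\rho\,C_{\rm Rob}+\Psi_0.$$

*Proof.* If $\epsilon=0$, the integral of $1/u$ diverges at $0$, so $\lambda_t$ stays positive. Hence both potentials are always finite and nonnegative. Let $I$ be the interval between $\lambda_{t-1}$ and $\lambda_t$.

Suppose $b_t\ge g_t$. Either $\lambda_t=1$ or $b_t-g_t=2\rho D\int_I1/u$. In both cases
$$(1-\lambda_t)(b_t-g_t)\le2\rho D\int_I\frac{1-\xi}{u(\xi)}\,d\xi.$$
So (1) gives $c_t\le g_t+D\int_I\chi$. It follows that $c_t+\Psi_t-\Psi_{t-1}\le g_t$, and that
$$c_t+\Phi_t-\Phi_{t-1}\le g_t+D\int_I(\varphi+\chi)\le g_t+(1+\epsilon)(b_t-g_t)\le(1+\epsilon)b_t.$$

Suppose $b_t<g_t$. Either $\lambda_t=0$ or $g_t-b_t=2(1+\epsilon)D\int_I1/u$. In the same way, (1) gives $c_t\le b_t+D\int_I\varphi$. It follows that $c_t+\Phi_t-\Phi_{t-1}\le b_t$, and that
$$c_t+\Psi_t-\Psi_{t-1}\le b_t+\rho(g_t-b_t)\le\rho g_t.$$
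Summing over $t$ proves both claims. ∎

For $\lambda_0=0$ we have $\Phi_0=0$ and
$$\Psi_0\le D\Big(1+\frac{2\rho}{\rho-1-\epsilon}\ln\frac{u(1)}{u(0)}\Big),\qquad\frac{u(1)}{u(0)}=\frac{(1+\epsilon)(\rho-1)}{\rho\epsilon}\le\frac2\epsilon.$$
This proves Theorem 2. ∎

### A.2 Proof of Theorem 3

Let $\tau=2\ln\frac1{3\epsilon D}$, and let $\delta=\tau/n$ for a large integer $n$. Start at $0$. Request $f_1(x)=|x-D|/D$, followed by $n$ copies of $\delta|x|$. The advice always plays $D$ and Rob always plays $0$. Since $D\ge1$, we have $C_{\rm Opt}=C_{\rm Rob}=1$.

Projecting the player's decisions onto $[0,D]$ increases neither its costs nor its distance from the advice. So we may assume $x_t=D-y_t$ with $y_t\in[0,D]$, and still $W_t\ge0$. The movement through round $t$ is at least $(D-y_1)+(y_t-y_1)$. Hence $W_t\ge0$ implies
$$\frac{y_1}D+2(y_t-y_1)\le\epsilon D+\delta\sum_{i=2}^t(y_i+\epsilon D).$$
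At $t=1$ this says $y_1\le\epsilon D^2$. For every $t$ it then gives
$$y_t+\epsilon D\le Z_t:=3\epsilon D^2+\frac\delta2\sum_{i=2}^t(y_i+\epsilon D).$$
So $Z_t-Z_{t-1}\le\delta Z_t/2$, and $y_t\le3\epsilon D^2(1-\delta/2)^{-(t-1)}$.

The player's hitting costs are therefore at least
$$\sum_{j=1}^n\delta\big(D-3\epsilon D^2(1-\delta/2)^{-j}\big).$$
As $n\to\infty$, this tends to $D\tau-2D+6\epsilon D^2$, which exceeds $2D\ln\frac1{9\epsilon D}$. ∎

## Appendix B. Proof of Theorem 4

Rescale so that $r=1$, and put $k=L^{1/(4d)}$. If $k<60$, then $\ln L=O(d)$ and $\Lambda_d=\Theta(L)$. Theorem 2 with $D=2$ and $\rho=3$ then suffices. Assume now that $k\ge60$, so that $\Lambda_d=\Theta(dL/\ln L)$.

The cover in Step 1 exists by the volume bound $(1+2/\eta)^d\le(30k)^d$. Every decision is a convex combination of points of $K_t$, so Anchor is feasible. Step 2 costs at most $3$ and, once completed, leaves slack at least $\epsilon$.

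**Cost of a phase.** Consider a phase occupying rounds $\tau+1,\dots,\tau'$, and let $b$ be the advice's cost in it. Each round costs the advice at most $2$, so $b\le6$. If the instance ends during a phase, we close the phase with a fictitious round in which the advice stays put and the player joins it. This only increases the player's cost.

The player's path in the phase is a convex combination of the advice's path, with weight $1-\mu$, and the path
$$a_\tau,\ y^Q_{\tau+1},\ \dots,\ y^Q_{\tau'-1},\ a_{\tau'},$$
with weight $\mu$. The listed anchors and $a_\tau$ all lie in $Q$, and the movement between the listed anchors is at most $\eta$. So the second path has length
$$G\le2\eta+\eta+\big(2\eta+\|a_\tau-a_{\tau'}\|\big)\le5\eta+\min\{b,2\}.$$
This also holds when $\tau'=\tau+1$. The phase costs at most $(1-\mu)b+\mu G\le6$, and it changes the slack by at least $\mu(b-G)$.

**Consistency.** We claim that the slack is at least $w$ between phases. Any phase loses at most $5\eta\mu\le w/2$, which covers failures and an unfinished phase. A success gains at least $\mu(4-2-5\eta)\ge\mu$. This proves the claim. It also proves consistency for instances that end before Step 4.

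Step 4 starts at the advice with slack at least $1$. Reaching the starting point required by Lemma 8 costs at most $2\cdot\frac16=\frac13$. For the parameters of Step 4, $u(\xi)=2\xi$ and $\varphi\equiv2$, so $\Phi_0=\frac23$ and $\Psi_0=O(1)$. Step 4 therefore costs at most $1$ more than the advice does in the same rounds, and consistency follows. It also costs at most $3C_{\rm Rob}+O(1)$.

**Number of phases.** The sets $K_t\cap Q$ are nested, so the offline optimum of the simulation in $Q$ is at most $\eta$. Its anchor thus travels at most $d\eta$ in total. Phases are disjoint in time, so $Q$ causes at most $d$ failures by movement. It causes at most one failure by emptiness, because afterward it never contains the advice. The total number of failures is
$$F\le(d+1)(30k)^d\le(60k)^d\le k^{2d}=\sqrt L.$$

Suppose there are $p\ge1$ successes. Each success except possibly the last multiplies $w$ by $k$. Just before the last one we therefore have $1>w\ge\epsilon k^{p-1}2^{-F}$. Hence $p\le1+F+L/\ln k$.

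Altogether, Step 3 costs at most $6(p+F+1)=O(\sqrt L+dL/\ln L)=O(\Lambda_d)$. ∎

## Appendix C. Proofs of Theorem 5 and Corollary 6

### C.1 Geometric lemmas

Let $a_0,\dots,a_N$ be a path of length $\ell$ in a subspace $Y$. It defines a nested instance with start $a_0$, advice $a_t$, and requests $K_t=\operatorname{conv}\{a_t,\dots,a_N\}$.

A linear functional $\psi$ on $Y$ **norms step $t$** if $\|\psi\|_*\le1$ and $\psi(a_{t-1}-a_t)=\|a_{t-1}-a_t\|$. For $\gamma_t\in(0,1]$, the step is **$\gamma_t$-sharp** if some such $\psi$ satisfies
$$\psi(w)\le(1-\gamma_t)\|w\|\qquad\text{for all }w\in K_t-a_t.$$
The **price** of the path is $\Gamma=\prod_t(3/\gamma_t)$. Scaling the path does not change it.

**Lemma 9.** *Every $(1+\epsilon)$-consistent algorithm pays at least $(1-\epsilon\Gamma)\ell$ on this instance.*

*Proof.* Let $e_t=\|x_t-a_t\|$, so that $e_0=0$. Let $R_t=\epsilon\ell+2\sum_{i\le t}e_i$. For $i<t$, the triangle inequality gives $c_i\ge b_i-e_{i-1}-e_i$. For round $t$, sharpness gives
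$$c_t\ge\psi(x_{t-1}-x_t)\ge b_t-e_{t-1}-(1-\gamma_t)e_t.$$
Substituting these bounds into $W_t\ge0$ yields $\gamma_te_t\le R_{t-1}$. So $R_t\le(3/\gamma_t)R_{t-1}$, and $R_N\le\epsilon\ell\,\Gamma$. The total cost is at least $\ell-2\sum_ie_i\ge\ell-R_N$. ∎

The next lemma checks sharpness in a Euclidean image of the path.

**Lemma 10.** *Let $P$ be a linear map from $Y$ to a Euclidean space with $|Py|\le\|y\|$. Let $\psi$ norm step $t$, and let $0<\theta\le1$. Suppose there are vectors $v,h$ with $|v|=1$, $|h|\le1$ and $\langle h,v\rangle\ge0$ such that*
$$\|\psi-\langle v,P\,\cdot\,\rangle\|_*\le\theta^2/4,\qquad\langle h,P(a_j-a_t)\rangle\le-\theta\|a_j-a_t\|\quad\text{for all }j>t.$$
*Then step $t$ is $(\theta^2/4)$-sharp.*

*Proof.* By the triangle inequality, $\langle h,Pw\rangle\le-\theta\|w\|$ on the cone generated by $K_t-a_t$. Take $w$ in this cone with $\|w\|=1$. Then $|v-Pw|\ge\langle h,v-Pw\rangle\ge\theta$. Hence
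$$\langle v,Pw\rangle=\tfrac12\big(1+|Pw|^2-|v-Pw|^2\big)\le1-\theta^2/2,$$
and so $\psi(w)\le1-\theta^2/4$. ∎

For each part of Theorem 5 we build a path of diameter at most $4$, of the stated length, and with $\ln\Gamma\le L/4$. After scaling by $1/4$, Lemma 9 gives the result, because $\epsilon\Gamma\le\epsilon^{3/4}\le1/2$.

### C.2 A planar path in every norm

Let $Y$ be any two-dimensional subspace. Give it the Euclidean structure defined by the smallest ellipse containing its unit ball, so that $|y|\le\|y\|$. By John's theorem (1948), there are vectors $v_i$ with $|v_i|=\|v_i\|=1$ and weights $\omega_i>0$ such that
$$\sum_i\omega_i=2,\qquad\sum_i\omega_i\langle v_i,y\rangle^2=|y|^2\quad\text{for all }y.$$
Taking $y=v_1$ shows that one of these vectors, say $v_2$, has $\langle v_1,v_2\rangle^2\le1/2$. The dual basis $v_1^*,v_2^*$ then has Euclidean lengths at most $\sqrt2$.

Let $n$ be odd. In the basis $v_1,v_2$, take the back-and-forth path
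$$(0,0),\ (1,0),\ (1,\tfrac1n),\ (0,\tfrac1n),\ (0,\tfrac2n),\ (1,\tfrac2n),\ \dots,\ (1,1),\ (0,1).$$
It has $2n+1$ steps, length $n+2$, and diameter at most $2$.

We apply Lemma 10 with $P$ the identity and $\theta=1/(6n)$. Let $v\in\{\pm v_1,-v_2\}$ be the backward direction of the step. Then $\psi=\langle v,\cdot\rangle$ norms the step.

- For a horizontal step, take $h=-v_2^*/3$, so that $\langle h,v\rangle=0$. Every later vertex is higher by at least $1/n$. Hence $\langle h,a_j-a_t\rangle\le-1/(3n)\le-\theta\|a_j-a_t\|$.
- For a vertical step on the right side, take $h=(v_1^*-v_2^*)/3$, so that $\langle h,v\rangle=1/3$. Each $a_j-a_t$ has coordinates $(p,q)$ with $p\le0\le q$. Hence $\langle h,a_j-a_t\rangle=-(|p|+|q|)/3\le-\|a_j-a_t\|/3$.
- For a vertical step on the left side, argue in the same way with $h=(-v_1^*-v_2^*)/3$.

Thus $\ln\Gamma\le(2n+1)\ln(432n^2)$. This is at most $L/4$ for some odd $n=\Omega(L/\ln L)$, which proves part 1. It also proves part 2 for $d\le6$.

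### C.3 A path in higher dimension

Write $\mathbb R^{3m}=E_0\oplus E_1\oplus E_2$ as an orthogonal sum of spaces of dimension $m\ge2$. Let $0<\zeta\le1$ and $\sigma=\zeta^2/2$.

A maximal $\zeta$-separated subset of the unit sphere of $\mathbb R^m$ has at least $\zeta^{-(m-1)}$ points. Indeed, the $\zeta$-balls around its points project to a cover of the unit ball of $\mathbb R^{m-1}$. So for $2\le n\le\zeta^{-(m-1)}$ there are unit vectors $z_1,\dots,z_n$ with
$$z_i\in E_{i\bmod3},\qquad\langle z_i,z_{i'}\rangle\le1-\sigma\quad(i\ne i').$$
Consider the path with $2(n-1)$ unit steps
$$z_1,\quad z_1+z_2,\quad z_2,\quad z_2+z_3,\quad\dots,\quad z_{n-1}+z_n,\quad z_n.\tag{3}$$

We claim that each step $t$ has a vector $h$, orthogonal to the step, with $|h|\le1$ and
$$\langle h,a_j-a_t\rangle\le-\sigma/4\qquad\text{for all }j>t.\tag{4}$$
The component of any vertex in each of $E_0,E_1,E_2$ is either zero or one of the vectors $z_i$. We use this in each case below.

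- For the step from $z_i$ to $z_i+z_{i+1}$, take $h=z_i$. No later vertex involves $z_i$, so $\langle h,a_j-a_t\rangle\le-\sigma$.
- For the step from $z_i+z_{i+1}$ to $z_{i+1}$ with $i\le n-2$, take $h=\frac12z_{i+1}-\frac\sigma4z_{i+2}$. For $j=t+1$ we have $a_j-a_t=z_{i+2}$, and (4) holds with equality. For $j>t+1$ we have $\langle z_{i+1},a_j-a_t\rangle\le-\sigma$ and $\langle z_{i+2},a_j-a_t\rangle\ge-1$, which give (4).
- For the last step, take $h=0$.

To transfer this path to a normed space, put $\theta=\sigma/32$ and $\delta=\theta^2/4$. Suppose we have a map $P$ as in Lemma 10 whose target contains $\mathbb R^{3m}$. Suppose also that there are unit vectors $\tilde z_i\in Y$ and functionals $\psi_i$ of norm one with
$$\psi_i(\tilde z_i)=1,\qquad|P\tilde z_i-z_i|\le\delta,\qquad\|\psi_i-\langle z_i,P\,\cdot\,\rangle\|_*\le\delta.\tag{5}$$

Replace each $z_i$ by $\tilde z_i$ in (3). The new path $(\tilde a_t)$ has length $2(n-1)$ and diameter at most $4$. By (4) and (5),
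$$\langle h,P(\tilde a_j-\tilde a_t)\rangle\le-\sigma/4+4\delta\le-\sigma/8\le-\theta\|\tilde a_j-\tilde a_t\|.$$
A step with backward direction $\pm\tilde z_i$ is normed by $\pm\psi_i$, and Lemma 10 applies with $v=\pm z_i$. Therefore
$$\ln\Gamma\le2n\ln(12/\theta^2)=O\big(n\ln(2/\zeta)\big).\tag{6}$$

**Part 2, for $d\ge7$.** Take $m=\lfloor(d-1)/3\rfloor$ and $\zeta=L^{-1/(m-1)}$. Condition (5) holds with $P$ the identity on $\mathbb R^{3m}$ and $\tilde z_i=z_i$. Any $n$ with $2\le n\le L$ is allowed, and (6) is $O(n(1+(\ln L)/d))$. So $n=\lfloor c\Lambda_d\rfloor$ gives $\ln\Gamma\le L/4$ for a small absolute constant $c>0$.

**Part 3.** Take $\zeta=1/2$, so that $\delta$ is an absolute constant. We use two classical results.

- *Quotient of subspace theorem* (Milman, 1985, combined with Figiel et al., 1977). For every $\delta'>0$ there is $c'>0$ with the following property. Every $d$-dimensional normed space has a subspace $Y$ and a linear map $P:Y\to\ell_2^{k}$, with $k\ge\lfloor c'd\rfloor$, such that $|Py|\le\|y\|$ and every unit vector has a preimage of norm at most $1+\delta'$.
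- *Bishop–Phelps–Bollobás theorem* (Bollobás, 1970). For every $\delta>0$ there is $\delta'\in(0,\delta/2]$ with the following property in every Banach space. If $\|y\|\le1$, $\|\psi\|_*\le1$ and $\psi(y)\ge1-\delta'$, then there are $\tilde y,\tilde\psi$ of norm one, within $\delta/2$ of $y,\psi$ respectively, with $\tilde\psi(\tilde y)=1$.

Take $\delta'$ from the second result and $P$ from the first, and let $m=\lfloor k/3\rfloor$. For each $i$, choose $y$ with $\|y\|\le1$ and $Py=z_i/(1+\delta')$. Applying the second result to $y$ and $\psi=\langle z_i,P\,\cdot\,\rangle$ gives (5).

If $C_0$ is large and $d\ge C_0\ln L$, then $2^{m-1}\ge L$. So we may take $n=\lfloor cL\rfloor$, and (6) gives $\ln\Gamma\le L/4$ for small $c$. This completes the proof of Theorem 5. ∎

### C.4 Proof of Corollary 6

The upper bound is Theorem 4, with the $O(\sqrt d)$-competitive algorithm of Chen, Liang, and Wang (2026) as Rob.

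The lower bound $\sqrt d$ is the example of Friedman and Linial. Start at the center of the cube $[-d^{-1/2},d^{-1/2}]^d$. Fix one coordinate per round at the endpoint farther from the player, and let the advice play the center of the resulting face. The player pays at least $\sqrt d$, while $C_{\rm Opt}=1$.

For the lower bound $\Omega(r\Lambda_d)$, take the path from part 2 of Theorem 5 and scale it by $(r-1)/4$. Its endpoints $a_0$ and $a_N$ lie on a common supporting hyperplane of the path. In C.2 this is the left side, and in C.3 the whole path lies in a hyperplane. Let $\nu$ be the outer unit normal.

Prepend the new starting point $x_0=a_N+\nu$. The resulting instance has radius at most $r$, and $C_{\rm Opt}=1$. All of its truncations in Lemma 1 have optimum at least $1$.

The backward unit direction $v$ of the new first step satisfies $\langle\nu,v\rangle\ge1/r$. Every unit vector $w$ pointing from $a_0$ into the first request satisfies $\langle\nu,w\rangle\le0$. So $|v-w|\ge1/r$, and the step is $1/(2r^2)$-sharp.

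The new path has $\epsilon\Gamma\le6r^2\epsilon^{3/4}\le6\epsilon^{1/4}$, which is at most $1/2$ when $\epsilon_0$ is small enough. By Lemma 9, the player pays $\Omega(r\Lambda_d)$. ∎

## Appendix D. Proof of Theorem 7

### D.1 Upper bound

Adding the same nonnegative constant to the cost of every algorithm preserves both guarantees. So assume $f_t(s_t)=0$.

Let $(o_t)$ be an optimal path. Then $g_t\le\|s_t-o_t\|+\|o_t-o_{t-1}\|+\|o_{t-1}-s_{t-1}\|$. Summing and using polyhedrality gives the known bound $C_{\rm Rob}\le\frac2\alpha C_{\rm Opt}$.

We have $|\Delta_t-\Delta_{t-1}|\le\|a_t-a_{t-1}\|+g_t$ and $f_t(a_t)\ge\alpha\Delta_t$. Therefore
$$\alpha\Delta_t-2g_t\le G_t\le2b_t.\tag{7}$$

Write $J_t=2(\lambda_t-\lambda_{t-1})^+\Delta_{t-1}$ and $p_t=(1-\lambda_t)\Delta_t$. Inequality (1) can be rearranged in two ways:
$$c_t+\lambda_t\Delta_t-\lambda_{t-1}\Delta_{t-1}\le b_t-\lambda_tG_t+J_t,\tag{8}$$
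$$c_t\le g_t+p_t-p_{t-1}+(1-\lambda_t)G_t+J_t.\tag{9}$$

**Consistency.** At a reset, the right side of (8) equals $b_t$. In any other round, $0\le u_t-u_{t-1}\le u_ty_t$. By (7),
$$J_t\le u_tG_t\le\lambda_tG_t+\epsilon b_t.$$
So the right side of (8) is at most $(1+\epsilon)b_t$. Summing over $t$ proves consistency, since $\Delta_0=0$.

**Robustness.** Treat time $0$ as a reset with $g_0=0$. Split time into blocks, each running from a reset to just before the next one. Within a block, $\lambda_t$ is nondecreasing. Fix a block and put
$$H=\frac2\alpha\Big(\frac2\epsilon\Big)^\kappa\sum_{t\in\text{block}}g_t,\qquad U=\Big(1+\frac\epsilon2\Big)^\kappa.$$

We claim that $\Delta_t\le Hu_t^\kappa$ at all times of the block with $\lambda_t<1$. At the reset, (7) gives $\Delta_tu_t^{-\kappa}\le\frac2\alpha(2/\epsilon)^\kappa g_t$. At a later time with $\lambda_t<1$, we have $G_t=2y_t\Delta_{t-1}$ and $u_t=u_{t-1}/(1-y_t)$. Then (7) and (2) give
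$$\Delta_tu_t^{-\kappa}\le\frac2\alpha\,y_t(1-y_t)^\kappa\,\Delta_{t-1}u_{t-1}^{-\kappa}+\frac2\alpha g_tu_t^{-\kappa}\le\Delta_{t-1}u_{t-1}^{-\kappa}+\frac2\alpha\Big(\frac2\epsilon\Big)^\kappa g_t.$$
The claim follows by induction.

We now bound the terms of (9) over the block.

- By the claim, $p_t\le HU$ throughout.
- The term $J_t$ vanishes at the reset and whenever $\lambda_{t-1}=1$. The increases of $\lambda_t$ total at most $1$, so $\sum J_t\le2HU$.
- The term $(1-\lambda_t)G_t$ is positive only at times after the reset with $\lambda_t<1$. At such times, $(1-y_t)^{-\kappa}\ge1+\kappa y_t$ gives
$$G_t\le2Hy_tu_{t-1}^\kappa\le\frac{2H}\kappa\big(u_t^\kappa-u_{t-1}^\kappa\big).$$
These terms sum to at most $2HU/\kappa$.

Summing (9) over all rounds yields
$$C_{\rm Alg}\le\Big(1+\frac2\alpha\Big(3+\frac2\kappa\Big)\Big(1+\frac2\epsilon\Big)^\kappa\Big)C_{\rm Rob}.$$
This proves part 1. ∎

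### D.2 Lower bound

Put $q=1+1/\kappa$, $M=q^\kappa\in(1,e)$, and $\beta=1+\alpha M/(M-1)$. Equation (2) gives
$$\frac2M-\alpha=\alpha\kappa,\qquad\frac2{\alpha\kappa}=Mq.$$
If $\alpha\le1/2$, then $\kappa\ge1$ and $M\ge2$, so $\beta\le2$. Let $n\ge0$ be the largest integer with $q^n\le1+\alpha/(2\beta\epsilon)$.

Work in $\ell_1^{n+1}$ with standard basis $\mathbf e_0,\dots,\mathbf e_n$. Start at $x_0=a_0=\mathbf e_0$. For $1\le t\le n$, let
$$a_t=a_{t-1}+(M^t-M^{t-1})\mathbf e_t,\qquad f_t(x)=\alpha\|x\|+4\operatorname{dist}(x,[0,a_t]).$$
Finish with $f_{n+1}(x)=2\|x\|$ and $a_{n+1}=0$. All these functions are convex and $\alpha$-polyhedral, with minimizer $0$. We have $\|a_t\|=M^t$ for $t\le n$, and $C_{\rm Opt}\le1$.

Replace a decision $x_t$ by a nearest point of $[0,a_t]$, at distance $\delta$ from it. This removes a penalty of $4\delta$ and adds at most $(2+\alpha)\delta$ to the other terms. So it neither increases the total cost nor decreases any $W_i$. We may therefore assume that $x_t=(1-\lambda_t)a_t$ and $W_t\ge0$ for $t\le n$, with $\lambda_t\in[0,1]$ and $\lambda_0=0$.

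Because $a_{t-1}$ and $\mathbf e_t$ have disjoint supports,
$$c_t=|\lambda_t-\lambda_{t-1}|M^{t-1}+(1-\lambda_t)b_t,\qquad b_t=\alpha M^t+M^t-M^{t-1}.$$
Let $e_t=\|x_t-a_t\|=\lambda_tM^t$. Then
$$c_t-b_t+e_t-e_{t-1}=2(\lambda_t-\lambda_{t-1})^+M^{t-1}-\alpha e_t\ge\alpha\kappa\,e_t-2e_{t-1}.$$

Let $S_t=\sum_{i\le t}e_i$. We sum the last inequality and use $W_t\ge0$ together with $\sum_{i\le t}b_i\le\beta M^t$. This gives $\alpha\kappa S_t\le2S_{t-1}+\epsilon\beta M^t$, or equivalently
$$\frac{S_t}{M^t}\le q\,\frac{S_{t-1}}{M^{t-1}}+\frac{\epsilon\beta}{\alpha\kappa}.$$
Since $q-1=1/\kappa$, we conclude that
$$\lambda_n\le\frac{S_n}{M^n}\le\frac{\epsilon\beta}\alpha(q^n-1)\le\frac12.$$

The last round costs at least $\|x_n\|\ge M^n/2$. By the maximality of $n$,
$$\frac{M^n}2=\frac{(q^{n+1})^\kappa}{2M}\ge\frac1{2e}\Big(1+\frac\alpha{2\beta\epsilon}\Big)^\kappa.$$
This proves part 2. ∎
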